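\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\pu}{\overline{p}}
\newcommand{\pl}{\underline{p}}

\begin{document}
\title{A Short Proof of Hamura's Risk Bound for the Binomial Distribution with a Restricted Probability Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the estimation, under the entropy loss, of a binomial probability with a known upper bound.
Hamura (2021) bounded the change in the risk of the Bayes estimator caused by truncating a beta prior at that bound.
We give a short, self-contained proof of his theorem in its full generality.
The proof rests on a quadratic inequality for the posterior mean and needs neither recurrences for incomplete beta integrals nor the covariance inequality.
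His dominance theorem for an asymmetric two-sided restriction follows from the same inequality.

\par\vspace{4mm}\noindent
{\it Key words and phrases:} Binomial distribution, dominance, entropy loss, Jensen's inequality, truncated beta prior.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A recurring question in decision theory is whether an estimator is improved by building in a known restriction on the parameter.
For a normal mean, see Casella and Strawderman (1981) and Hartigan (2004).
For a binomial probability, Berry (1989) studied minimax estimation and Perron (2003) improved on the maximum likelihood estimator.
Hamura and Kubokawa (2020) obtained a dominance condition for a truncated prior in the Poisson model.

Hamura (2021) developed the binomial counterpart of the last result.
His main theorem (Theorem 3.1 there) bounds the risk difference between the Bayes estimators for a beta prior and for its truncation to $(0,\pu]$, and his sufficient conditions for domination on that interval are all derived from it.
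His proof, the only one we know of, uses three identities and one inequality relating an incomplete beta integral at five pairs of arguments.
It then bounds the two terms of the loss separately, each through the monotonicity and concavity of its own auxiliary function.
The covariance inequality is applied three times along the way.

Here we work with the two estimators themselves.
Their losses are compared by observing that a certain convex quadratic has posterior mean zero.
One application of Jensen's inequality to the whole loss bound then gives the theorem, and the normalizing factor in the statement appears as a mixing weight.
A single incomplete beta integral enters, only to match the notation of the theorem.

Section \ref{sec:preliminaries} fixes notation.
Section \ref{sec:upper} contains the main theorem, its proof, and an account of what is taken from earlier work.
Section \ref{sec:both}, which is not needed for the main theorem, treats a two-sided restriction.
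The only lemma is proved in the Appendix.

\section{Preliminaries}
\label{sec:preliminaries}
Let $X \sim {\rm Bin}(n,p)$, where $n \in \mathbb{N}$ and $p \in (0,1)$, and write $E_p$ for expectation over $X$.
An estimator $\delta$ with values in $(0,1)$ has entropy loss and risk
\[
L(\delta,p) = p \log\frac{p}{\delta} + (1-p)\log\frac{1-p}{1-\delta},
\qquad R(p,\delta) = E_p[L(\delta,p)].
\]
The Bayes estimator for this loss is the posterior mean.

Fix $a,b>0$ and $0 \le \pl < \pu < 1$, and put
\[
N = n+a+b, \qquad w(\theta) = \theta^{X+a-1}(1-\theta)^{n-X+b-1}.
\]
The prior $\theta^{a-1}(1-\theta)^{b-1}$ and its truncation to $[\pl,\pu]$ give the Bayes estimators
\[
u = \frac{X+a}{N} \in (0,1)
\qquad\text{and}\qquad
d = \frac{\int_{\pl}^{\pu} \theta\, w(\theta)\,{\rm d}\theta}{\int_{\pl}^{\pu} w(\theta)\,{\rm d}\theta} \in (\pl,\pu),
\]
respectively.
We measure the gap between them by
\begin{equation}
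Z = N(1-\pu)\,\frac{u-d}{1-d}. \label{eq:Z}
\end{equation}
The function $G(\theta) = \theta(1-\theta)w(\theta) = \theta^{X+a}(1-\theta)^{n-X+b}$ satisfies
\begin{equation}
G(0)=0, \qquad G'(\theta) = N(u-\theta)\,w(\theta). \label{eq:G}
\end{equation}

\section{The Case of an Upper Bound}
\label{sec:upper}
Throughout this section $\pl=0$, except in Lemma \ref{lem:mean}.
Following Hamura (2021), define
\[
I(\alpha,\gamma,\pu) = \int_0^1 \frac{t^{\alpha-1}}{\{1-\pu(1-t)\}^{\gamma}}\,{\rm d}t,
\qquad
J(p) = \int_0^1 \frac{t^{a-1}\{1-p(1-t)\}^n}{\{1-\pu(1-t)\}^{N+1}}\,{\rm d}t.
\]

\subsection{The gap between the Bayes estimators}
Both integrals can be read in terms of $Z$.

\begin{prp}
\label{prp:Z}
We have $Z = 1/I(X+a,N+1,\pu)>0$ and $E_p[1/Z] = J(p)$.
\end{prp}

\noindent
{\bf Proof.} \ \ By the definition of $d$,
\[
Z = \frac{(1-\pu)\int_0^{\pu} N(u-\theta)\,w(\theta)\,{\rm d}\theta}{\int_0^{\pu}(1-\theta)\,w(\theta)\,{\rm d}\theta}.
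\]
The numerator is $(1-\pu)G(\pu)$ by (\ref{eq:G}).
In the denominator, substitute $\theta = \pu t/D$ with $D = 1-\pu(1-t)$.
Since $1-\theta = (1-\pu)/D$ and ${\rm d}\theta = \pu(1-\pu)D^{-2}\,{\rm d}t$, the result is $(1-\pu)G(\pu)\,I(X+a,N+1,\pu)$.
This gives the first claim, and the second follows from $E_p[t^X] = \{1-p(1-t)\}^n$.
\hfill$\Box$

\subsection{The bound on the risk difference}
We can now state Theorem 3.1 of Hamura (2021), which we obtain with strict inequality.

\begin{thm}
\label{thm:main}
For all $n \in \mathbb{N}$, $a,b>0$, and $0<p\le\pu<1$,
\begin{align}
&\frac{R(p,d)-R(p,u)}{J(p)\,E_p[1/I(X+a,N+1,\pu)]} \nonumber\\
&\qquad < (1-p)\log\Big\{1-\frac{1}{(1-\pu)NJ(p)}\Big\}
+ p\log\Big[1+\frac{1}{\pu N}\Big\{1+\frac{1}{J(p)}\Big\}\Big]. \label{eq:main}
\end{align}
\end{thm}

In particular, $d$ dominates $u$ whenever the right-hand side is nonpositive on $(0,\pu]$.
The proof uses one inequality for the truncated posterior mean.

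\begin{lem}
\label{lem:mean}
For any $0\le\pl<\pu<1$, we have $N(\pu-d)(u-d) < d(1-d)$.
\end{lem}

\noindent
{\bf Proof of Theorem \ref{thm:main}.} \ \ By (\ref{eq:Z}) and Lemma \ref{lem:mean},
\[
\frac{1-u}{1-d} = 1-\frac{Z}{N(1-\pu)}
\qquad\text{and}\qquad
N\pu\Big(\frac{u}{d}-1\Big) - Z = \frac{N(\pu-d)(u-d)}{d(1-d)} < 1.
\]
Hence
\begin{equation}
L(d,p)-L(u,p) = p\log\frac{u}{d} + (1-p)\log\frac{1-u}{1-d} < h_p(Z), \label{eq:pointwise}
\end{equation}
where
\[
h_p(z) = p\log\Big\{1+\frac{1+z}{N\pu}\Big\} + (1-p)\log\Big\{1-\frac{z}{N(1-\pu)}\Big\}.
\]
The function $h_p$ is concave on the interval where both expressions in braces are positive.
This interval contains $Z$, by the first display, and it contains $0$, where $h_p(0)>0$.

Let $\lambda = 1/(E_p[Z]\,E_p[1/Z])$.
Since $Z>0$, the Cauchy--Schwarz inequality gives $0<\lambda\le 1$.
By (\ref{eq:pointwise}) and Jensen's inequality,
\[
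\lambda\{R(p,d)-R(p,u)\}
< \lambda E_p[h_p(Z)] + (1-\lambda)h_p(0)
\le h_p(\lambda E_p[Z])
= h_p\Big(\frac{1}{E_p[1/Z]}\Big).
\]
By Proposition \ref{prp:Z}, this is (\ref{eq:main}).
\hfill$\Box$

\bigskip

Several ingredients come from earlier work.
The substitution and the evaluation of $J(p)$ in Proposition \ref{prp:Z} are those of Hamura (2021).
He also reaches (\ref{eq:pointwise}), written in terms of $I$, and he uses the concavity of $h_p$ in the two-sided case.
Lemma \ref{lem:mean} is a reformulation, in terms of the posterior mean, of the inequalities in his Lemmas 3.1(iv) and 4.1(iii); related bounds for ratios of incomplete beta functions are given by Segura (2016).
Our proof of the lemma uses a truncated form of the Stein identity for the beta distribution (see Goldstein and Reinert (2013) and D\"obler (2015)), and it is in the spirit of Birnbaum's (1942) bound for the normal Mills ratio.
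What is new is the direct route to (\ref{eq:pointwise}), which removes the recurrences and one covariance inequality, and the mixture with the point $0$, which removes the other two covariance inequalities and both auxiliary functions.

\section{The Case of Lower and Upper Bounds}
\label{sec:both}
Only (\ref{eq:Z}) and Lemma \ref{lem:mean} were used to obtain (\ref{eq:pointwise}), so that inequality holds for $\pl>0$ as well.
It yields Theorem 4.1 of Hamura (2021) with no further integration.

\begin{thm}
\label{thm:both}
Let $0\le\pl<\pu\le(a+1)/(N+1)$, and assume that
\begin{equation}
\frac{\pu}{1-\pu}\log\frac{n\pl+a+1}{N\pu} + \log\frac{n(1-\pl)+b}{N(1-\pu)} \le 0. \label{eq:condition}
\end{equation}
Then $R(p,d)<R(p,u)$ for every positive $p\in[\pl,\pu]$.
\end{thm}

\noindent
{\bf Proof.} \ \ Write $h_p(z) = p\log A+(1-p)\log B$, where $A$ and $B$ are the two expressions in braces in its definition.
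For $z\ge\pu-1$ in the domain of $h_p$,
\[
A-B = \frac{z+1-\pu}{N\pu(1-\pu)} \ge 0,
\]
and therefore $h_p(z)\le h_{\pu}(z)$ and $h_{\pu}'(z) = (1/A-1/B)/N\le0$.
Since $d<\pu$,
\[
Z = N(1-\pu) - N(1-u)\,\frac{1-\pu}{1-d} \ge X+a-N\pu.
\]
Put $z_0 = n\pl+a-N\pu$.
Then $E_p[Z]\ge z_0\ge\pu-1$, the last step because $\pu\le(a+1)/(N+1)$.
By (\ref{eq:pointwise}) and Jensen's inequality,
\[
R(p,d)-R(p,u) < h_p(E_p[Z]) \le h_{\pu}(E_p[Z]) \le h_{\pu}(z_0),
\]
and $h_{\pu}(z_0)$ equals $1-\pu$ times the left-hand side of (\ref{eq:condition}).
\hfill$\Box$

\bigskip

When $\pl=0$, the left-hand side of (\ref{eq:condition}) tends to $\log\{(n+b)/N\}<0$ as $\pu\to0$.
This recovers Hamura's conclusion that $d$ dominates $u$ on $(0,\pu]$ for all sufficiently small $\pu$.

\section{Appendix}

\noindent
{\bf Proof of Lemma \ref{lem:mean}.} \ \ Let $Q(\theta) = N(\pu-\theta)(u-\theta)-\theta(1-\theta)$.
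By (\ref{eq:G}), $Qw$ is the derivative of $(\pu-\theta)G(\theta)$, so
\[
\int_{\pl}^{\pu} Q(\theta)\,w(\theta)\,{\rm d}\theta = -(\pu-\pl)\,G(\pl) \le 0.
\]
The quadratic $Q$ has leading coefficient $N+1$ and is thus strictly convex.
Since $d$ is the mean of the density proportional to $w$ on $(\pl,\pu)$, Jensen's inequality gives $Q(d)<0$, as claimed.
\hfill$\Box$

\end{document}
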